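# A dynamical edge of chaos for online SGD in high-dimensional teacher–student networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlap between networks trained from different seeds has been proposed as an order parameter of learning. We determine its late-time value for two runs of single-sample online stochastic gradient descent (SGD) that share a stream of isotropic Gaussian inputs, in dimension $D\to\infty$ and with step size of order $1/D$. For smooth networks of any fixed depth and width whose order parameters approach a linearly stable equilibrium, we identify an explicit control parameter $\chi$. If $\chi<1$, independent seeds synchronise exponentially fast. If $\chi>1$ and the equilibrium is irreducible, they stay apart, and an exponentially small change of one weight leads to the same final overlap as a new seed. These statements hold for polynomially long times. We then show that, at a symmetric irreducible equilibrium of a non-quadratic loss, distinct redundant neurons force chaos. For a noisy error-function teacher neuron and small initial variance, a one-neuron student is ordered at every sufficiently small step size, while a committee of two or more neurons is chaotic at every sufficiently small step size. We also obtain the phase diagrams of a single tanh or ReLU layer with a delocalised rank-one teacher.

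## I. Introduction

Many disordered systems have an ordered phase, in which two copies exposed to the same randomness come together, and a chaotic phase, in which they stay apart [2,3]. For neural networks at initialisation the boundary is known as the edge of chaos. Two inputs pass through the same random layers, and the slope of a correlation map decides whether they merge [4,5].

Experiments indicate that training has a similar sensitivity. Changing one initial weight can produce as much variability as changing the seed [6], and can send otherwise identical runs to different loss basins [7]. Smooth activations have been reported to be more reproducible than ReLU [8].

Park, Bocchi, D'Amico, Lucini and Aarts [1] describe training as a competition between a signal and the random bulk of the weight matrix. They use the overlap between seeds as an order parameter, and suggest that learning has a temporal version of the edge of chaos. Their time-dependent solution concerns a linear model, and their nonlinear calculation covers the first update. This leaves two questions open. What fixes the late-time overlap in a nonlinear network? When does a seed-dependent bulk survive training?

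The order-parameter equations of a single run of online SGD are classical [9] and have been justified rigorously [10–12]. They do not answer these questions, since they converge to a stable fixed point in both phases found below. Chaos has been proved for deterministic gradient descent with large steps on particular objectives [13,14]. For SGD, second-moment and Lyapunov criteria describe the stability of minima that fit every sample [15,16], and the dimension of a random attractor has been related to generalisation [17]. We know of no earlier result that locates the transition in the noisy stationary state of a high-dimensional nonlinear network and gives the overlap on both sides.

In this work we prove such a result for two runs that share a Gaussian data stream. Sec. II presents the phase diagram of the nonlinear model of Ref. [1]. Sec. III contains the main result, Theorem 3, which covers smooth networks of fixed size whose order parameters converge to a stable equilibrium. Sec. IV shows that a bulk of redundant neurons at a symmetric irreducible equilibrium requires chaos, and that such a bulk does form in overparameterised committees at arbitrarily small step size. All proofs are in the Appendices.

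Throughout, $n$ counts updates, $t=n/D$, and the step size is $\epsilon=\eta/D$ with $\eta>0$ fixed. The exponent $K>0$ is arbitrary. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(D^{-A})$ for every $A$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\preceq$ for the positive semidefinite order. A prime marks the second run, except on functions of one variable, where it is a derivative.

## II. Solvable model of a dynamical edge of chaos

Consider the nonlinear teacher–student model of Ref. [1], with teacher matrix $\boldsymbol u\boldsymbol v^T$ and with label noise added. Write a standard Gaussian input as $(z,x)\in\mathbb R\times\mathbb R^D$, where $z$ is the coordinate along $\boldsymbol v$. Then

$$
y_a=\phi(u_az)+\sigma\nu_a,\qquad \hat y_a=\phi(m_az+w_a\cdot x),\qquad \ell=\tfrac12\sum_{a=1}^N(\hat y_a-y_a)^2, \tag{1}
$$

with independent standard Gaussians $\nu_a$. We assume the teacher is delocalised, $\max_a|u_a|\to0$. In this section $N$ may grow polynomially in $D$, so a fixed aspect ratio is allowed.

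Two students are initialised independently, with Gaussian weights of variances $\sigma_W^2/D$ and $\sigma_W'^2/D$, where $\sigma_W,\sigma_W'>0$. At each step both receive the same fresh sample. We say that a quantity *settles at* a value if, for each $\gamma>0$, there is a $T$ such that w.o.p. it is within $\gamma$ of that value for all $T\le t\le D^K$.

### A. Hyperbolic tangent

Let $\phi=\tanh$ and $b=(\phi^2+\sigma^2)\phi'^2$. With $\mathbb E_X$ the average over $h\sim\mathcal N(0,X)$, define

$$
H(X)=\frac{2\,\mathbb E_X[h\phi\phi']}{\mathbb E_X[b]},\qquad 
\Xi(h)=h\int_0^h\big[((\phi\phi')')^2+\sigma^2\phi''^2\big]-b(h). \tag{2}
$$

**Theorem 1.** *The function $H$ increases strictly to $\eta_\infty=15/(2+10\sigma^2)$. If $\sigma>0$, the equation $\mathbb E_X\Xi=0$ has a unique root $X_c>0$, and we set $\eta_c=H(X_c)$. If $\sigma=0$, set $\eta_c=2$. Uniformly over the rows $a$, the following hold.*

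1. *Ordered phase, $\eta<\eta_c$. There are $c,T>0$ such that w.o.p. $|w_a-w_a'|+|m_a-m_a'|\le e^{-ct}$ for $T\le t\le D^K$.*
2. *Chaotic phase, $\eta_c<\eta<\eta_\infty$. The squared norm $|w_a|^2$ settles at $X_*=H^{-1}(\eta)$, and $w_a\cdot w_a'$ settles at a value $C_*\in[0,X_*)$ independent of the initial variances. If $\sigma=0$, then $C_*=0$.*
3. *Divergent regime, $\eta\ge\eta_\infty$. The $D\to\infty$ limit of $|w_a|^2$ tends to infinity with $t$.*

Neither boundary depends on $\sigma_W$. The seed-dependent part of the weights in the chaotic phase is therefore sustained by training itself. The ordered phase also occurs for $\boldsymbol u=0$. When the data stream is shared, agreement between seeds is thus no evidence that a signal has been found.

### B. ReLU

**Theorem 2.** *Let $\phi=\mathrm{ReLU}$, $\sigma>0$ and $0<\eta<2$. Uniformly over the rows, $|w_a|^2$ settles at $X_*=\eta\sigma^2/(2-\eta)$, and $w_a\cdot w'_a$ settles at $X_*\cos\vartheta$. Here $\vartheta$ is the unique solution in $(0,\pi/2)$ of*

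$$
2\pi\cos\vartheta=\eta\,[\sin\vartheta+(\pi-\vartheta)\cos\vartheta]+(2-\eta)(\pi-\vartheta). \tag{3}
$$

The noisy ReLU model is thus not ordered at any step size in $(0,2)$. As $\eta\to0$, Eq. (3) becomes $\cos\vartheta=1-\vartheta/\pi$, so the normalised overlap tends to about $0.79$ at every noise level.

## III. Extension to general networks

### A. Order parameters

Let $x\sim\mathcal N(0,I_D)$, and let $\xi$ be a random vector independent of $x$. The parameters are $W\in\mathbb R^{N\times D}$ and a vector $\theta$. From now on $N$ and the dimensions of $\theta$ and $\xi$ are fixed. For a loss $\ell(h,\theta,\xi)$ with $h=Wx$, SGD on independent samples reads

$$
W_{n+1}=W_n-\frac\eta D\,\nabla_h\ell\;x^T,\qquad \theta_{n+1}=\theta_n-\frac\eta D\,\nabla_\theta\ell. \tag{4}
$$

This covers networks of any fixed depth and width, with all layers trained, whose teacher depends on finitely many input directions. The vector $\xi$ holds those input coordinates and the label. The vector $\theta$ holds the first-layer weights on those coordinates, the biases and the upper layers.

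We assume that $\ell$ is smooth in $(h,\theta)$. Each derivative is continuous in all variables and polynomially bounded in $(h,\xi)$, locally uniformly in $\theta$. The law of $\xi$ may depend on $D$, provided it converges weakly and each moment stays bounded. Limiting quantities use the limiting law.

The order parameters of one run are $\Omega=(\theta,X)$, with $X=WW^T$. For two runs on the same samples we add the self-overlap matrix and the joint Gram matrix,

$$
C=WW'^T,\qquad \mathcal G=\begin{pmatrix}X&C\\C^T&X'\end{pmatrix}.
$$

Ref. [1] compares leading eigenvectors, whereas $C$ compares the weights themselves. Define

$$
F=h-\eta\nabla_h\ell,\qquad J=\nabla_hF=I-\eta\nabla_h^2\ell .
$$

To leading order, $F$ is the preactivation of a sample just after that sample has been used. The limiting flow is

$$
\dot\theta=-\eta\,\mathbb E\nabla_\theta\ell,\qquad \dot X=\mathbb E[FF^T]-X, \tag{5}
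$$

$$
\dot C=\mathbb E[FF'^T]-C, \tag{6}
$$

where $(h,h')\sim\mathcal N(0,\mathcal G)$, $F'=F(h',\theta',\xi)$, and $\Omega'$ also obeys (5). These are the length and correlation maps of Ref. [4] in continuous time. The update $F$ replaces the activation function, and $\xi$ replaces the random bias.

An equilibrium $\Omega_*=(\theta_*,X_*)$ of (5) is *stable* if all eigenvalues of its Jacobian have negative real part. At $\Omega=\Omega'=\Omega_*$, set

$$
\mathcal K(C)=\mathbb E[FF'^T],\qquad \Phi(S)=\mathbb E[JSJ],\qquad \chi=\lambda_{\max}\big(\mathbb E[J\otimes J]\big). \tag{7}
$$

The iterates $\mathcal K^j(0)$ increase to a limit, which we call $C_*$ (Appendix B).

The equilibrium is *irreducible* if $X_*\succ0$ and no subspace other than $\{0\}$ and $\mathbb R^N$ is almost surely invariant under $J$. This excludes networks that split into uncoupled groups of neurons. Model (1) consists of $N$ separate instances with one neuron each.

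### B. Order and chaos

We take deterministic initial conditions whose order parameters converge to $(\Omega_0,\Omega_0',C_0)$, with Gram matrix $\mathcal G_0$. Random initial conditions are handled by conditioning. Independent Gaussian seeds give $\mathcal G_0\succ0$.

**Theorem 3.** *Let $\Omega_*$ be a stable equilibrium whose basin contains $\Omega_0$ and $\Omega_0'$. Then $\Omega_n$ and $\Omega_n'$ settle at $\Omega_*$, and the following hold.*

*(a) Let $\chi<1$. Suppose that $\mathcal G_0\succ0$, or that the initial distance between the runs tends to zero. Then there are $c,T>0$ such that w.o.p.*

$$
|W_n-W_n'|+|\theta_n-\theta_n'|\le e^{-ct}\qquad(T\le t\le D^K).
$$

*(b) Let $\chi>1$ and let $\Omega_*$ be irreducible. Then $0\preceq C_*\prec X_*$. If $\mathcal G_0\succ0$, then $C_n$ settles at $C_*$.*

*(c) Let $\chi>1$, let $\Omega_*$ be irreducible, and let $X_0\succ0$. Let $\Pi$ be the projection onto the row space of $W_0$, and suppose $\delta=|W_0'(I-\Pi)|\in(0,1]$, where $\delta$ may depend on $D$. For every $\gamma>0$ there is a $T$ such that w.o.p.*

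$$
|C_n-C_*|\le\gamma\qquad\text{for}\qquad T+\frac{2+\gamma}{\chi-1}\log\frac1\delta\le t\le D^K. \tag{8}
$$

*The constants depend only on $\gamma$, the limiting model and the limiting initial order parameters.*

Changing one entry of a Gaussian $W_0$ by $\delta$ gives a distance $\delta(1-o(1))$ in (c). Even $\delta=e^{-D}$ therefore leads, in polynomial time, to the overlap of two independent seeds. This is a rigorous counterpart, within our model, of the observation in Ref. [6]. Since $X_*\pm C_*\succ0$, the final networks are not related by a permutation or rotation of their neurons.

For $N=1$ and $X_*>0$, Mehler's formula gives $\mathcal K(C)/X_*=\sum_jp_j(C/X_*)^j$, where $p_j$ is the fraction of $\mathbb EF^2$ carried by Hermite degree $j$. Then $\chi=\sum_jjp_j$, and $C_*/X_*$ is the extinction probability of a branching process with offspring law $(p_j)$. The same correspondence, with depth in place of time, appears in Ref. [18].

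### C. Extensive chaos

Fix a subspace of parameter space of dimension $\lfloor\kappa D\rfloor$, independent of the data. Let $\mathcal V_n$ be the factor by which the derivative of the first $n$ updates multiplies volumes in it.

**Theorem 4.** *Let $\Omega_0$ lie in the basin of a stable equilibrium. If this equilibrium is irreducible and $\chi>1$, then for every sufficiently small $\kappa>0$ there is a $T$ such that w.o.p.*

$$
\log\mathcal V_n\ge\tfrac14(\chi-1)\kappa n\qquad(T\le t\le D^K).
$$

*If $N=1$, then for any $\chi$ and any $\kappa\in(0,1)$, the rate $n^{-1}\log\mathcal V_n$ settles at $\frac12\mathbb E\log(1-\kappa+\kappa J^2)$.*

The chaotic phase thus expands volumes of dimension proportional to the number of parameters. The method follows Newman's treatment of independent isotropic matrices [19], although here the Jacobians depend on the trajectory.

## IV. Redundant neurons and the random bulk

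### A. Collapse or chaos

Gradient noise can merge redundant neurons, an effect called stochastic collapse [20]. At a symmetric equilibrium, collapse is necessary for $\chi<1$.

**Theorem 5.** *Let $\Omega_*$ be an equilibrium. Let $O$ be an orthogonal matrix with $\ell(Oh,\theta_*,\xi)=\ell(h,\theta_*,\xi)$ and $OX_*O^T=X_*$. Then $OC_*=C_*$. If $OX_*\ne X_*$, then $\chi\ge1$. If, in addition, $\Omega_*$ is irreducible and $\ell(\cdot,\theta_*,\xi)$ is not almost surely a polynomial of degree at most two, then $\chi>1$.*

When $O$ exchanges two neurons, $OX_*\neq X_*$ says exactly that their weight vectors remain distinct. The step size does not appear in the theorem.

### B. Chaos at small step size

Take a one-neuron teacher and a committee student,

$$
y=\phi(\rho z)+\sigma\nu,\qquad \hat y=\frac1N\sum_{a=1}^N\phi(m_az+w_a\cdot x),\qquad \ell=\frac N2(\hat y-y)^2. \tag{9}
$$

All weights are initialised from $\mathcal N(0,\sigma_W^2/D)$, so that $\theta=m$ and $\Omega_0=(0,\sigma_W^2I)$. Let $\mathbf 1=(1,\dots,1)^T$.

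**Theorem 6.** *Fix $N\ge1$ and $\sigma>0$. Let $\phi(h)=\operatorname{erf}(h/\sqrt2)$ with any $\rho>0$, or $\phi=\tanh$ with $\rho>0$ sufficiently small in terms of $N$. There are $\eta_0,\sigma_0>0$ such that, for $0<\eta<\eta_0$ and $0<\sigma_W<\sigma_0$, the flow (5) converges to a stable equilibrium. This equilibrium does not depend on $\sigma_W$ and has excess test loss $O(\eta)$.*

1. *If $N=1$, then $\chi<1$.*
2. *If $N\ge2$, the equilibrium is irreducible and $\chi>1$. On $\mathbf 1^\perp$ one has $X_*=\beta_*I$ and $C_*=0$, where $\beta_*>0$ is of order $\eta$. For the error function,*

$$
\beta_*=\frac{N\sigma^2(1+3\rho^2)}{2\rho^2}\,\eta+O(\eta^2). \tag{10}
$$

One redundant neuron is therefore enough to make training chaotic, however small the step size, although the task is learned to accuracy $O(\eta)$. The full weight covariance $mm^T+X_*$ has a spike $N\rho^2+O(\eta)$ and a bulk of $N-1$ eigenvalues equal to $\beta_*$. Different seeds agree on the teacher component, while their bulk components are asymptotically orthogonal.

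## V. Summary and outlook

We have shown that high-dimensional online SGD has an edge of chaos in training time, located at $\chi=1$. Under the assumptions of Theorem 3, the seed is forgotten below it. Above it, the late-time self-overlap is the smallest positive semidefinite fixed point of the correlation map, whether the runs differ by a seed or by one weight. Redundant neurons can place a network on the chaotic side at arbitrarily small step size.

The results have several limits. Inputs are isotropic and Gaussian, and both runs use each sample once, in the same order. Coupled networks have fixed width. Convergence of the single-run flow is an assumption of Theorems 3 and 4, which we verified for models (1) and (9). We have not treated $\chi=1$, or times beyond polynomial.

Natural next steps are repeated passes over a finite dataset, adaptive optimisers, and the eigenvalue density of the chaotic bulk at extensive width.

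## Appendix A: Tracking the order parameters

Let $\hat x=x/|x|$ and $F_D=h-\eta(|x|^2/D)\nabla_h\ell$. Eq. (4) is equivalent to $W_{n+1}=W_n(I-\hat x\hat x^T)+F_D\hat x^T/|x|$. Stacking the two runs into bold vectors gives the exact identity

$$
\mathcal G_{n+1}=\mathcal G_n-\frac{\mathbf h\mathbf h^T}{|x|^2}+\frac{\mathbf F_D\mathbf F_D^T}{|x|^2}. \tag{A1}
$$

Write $U=(\Omega,\Omega',C)$, and let $\mathbb E_n$ be the expectation given the first $n$ updates. On compact sets of states, $D(U_{n+1}-U_n)$ has bounded conditional moments of each order. Its conditional mean converges uniformly to the vector field (5)–(6).

By Price's theorem [21], if $f$ is smooth with polynomially bounded derivatives, then $\Sigma\mapsto\mathbb E_{\mathcal N(0,\Sigma)}f$ is smooth on the closed cone $\Sigma\succeq0$, with gradient $\frac12\mathbb E\nabla^2f$. The vector field is therefore smooth up to the boundary. Its solutions satisfy

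$$
\mathcal G(t)=e^{-t}\mathcal G(0)+\int_0^te^{\tau-t}\,\mathbb E[\mathbf F\mathbf F^T]_\tau\,d\tau\ \succeq\ e^{-t}\mathcal G(0). \tag{A2}
$$

Neighbourhoods and basins are taken relative to the cone.

**Lemma A1.** *Let $\zeta_n$ be adapted, with conditional moments of each order bounded uniformly in $n$ and large $D$. Then w.o.p., for all $n\le n'\le D^{K+1}$,*

$$
\Big|\frac1D\sum_{j=n}^{n'-1}(\zeta_{j+1}-\mathbb E_j\zeta_{j+1})\Big|\le D^{-1/4}\Big(1+\frac{n'-n}D\Big).
$$

*Proof.* By Burkholder's inequality, the left side has $L^r$ norm at most $c_r\sqrt{n'-n}/D$. Apply Markov's inequality with large $r$ and take a union bound. ∎

When the moment bounds hold only on some set of states, we apply the lemma to the increments multiplied by the indicator of that set.

**Lemma A2.** *Let $\mathcal S$ be a compact subset of the basin of a stable equilibrium $U_*$, and let $\gamma>0$. There is a $T$ such that w.o.p. the following holds. Whenever $U_n\in\mathcal S$, the iterates follow the flow from $U_n$ for time $T$ with error $o(1)$, and then stay within $\gamma$ of $U_*$ until time $D^K$. The same holds for a single run.*

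*Proof.* Choose a closed ball around $U_*$ that lies in the basin and whose orbits stay within $\gamma/2$ of $U_*$. Choose $T$ so that the time-$T$ flow maps this ball and $\mathcal S$ into the ball of half the radius. All these orbits lie in a compact set. Lemma A1 and Gronwall's inequality give an error $o(1)$ simultaneously on all windows of length $T$ that start in the ball or in $\mathcal S$. Concatenate the windows. ∎

This proves the first assertion of Theorem 3.

## Appendix B: The self-overlap flow

### 1. The leading eigenvector

Let $A$ be a random real symmetric matrix. The map $\mathcal L(S)=\mathbb E[ASA]$ is self-adjoint and preserves positivity. Splitting a Hermitian matrix as $S=S_+-S_-$ gives

$$
|\langle S,\mathcal LS\rangle|\le\langle S_++S_-,\mathcal L(S_++S_-)\rangle .
$$

Hence the spectral radius of $\mathcal L$ on all matrices is an eigenvalue with a positive semidefinite eigenvector. Taking the real part, we may choose it real.

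For $\Phi$ this eigenvalue is $\chi$. Let $Y\succeq0$ be any corresponding eigenvector. If $Yv=0$, then $\mathbb E[(Jv)^TY(Jv)]=0$, so $\ker Y$ is invariant under $J$. In the irreducible case, therefore, $Y\succ0$.

### 2. Two inequalities

Let $C,Z\succeq0$ with $C+Z\preceq X_*$. With independent standard Gaussian vectors $a_i$, write

$$
h=C^{1/2}a_1+Z^{1/2}a_2+(X_*-C-Z)^{1/2}a_3 .
$$

Let $\bar F$ and $\bar J$ be the conditional means of $F$ and $J$ given $(a_1,\xi)$. Then $\mathcal K(C)=\mathbb E[\bar F\bar F^T]$. By Price's theorem, the derivative of $\mathcal K$ at $C$ is $\Psi_C(S)=\mathbb E[\bar JS\bar J]$. In particular $\Psi_{X_*}=\Phi$.

The difference $\mathcal K(C+Z)-\mathcal K(C)$ is the expected covariance of $\mathbb E[F\mid a_1,a_2,\xi]$ given $(a_1,\xi)$. The component of this vector that is linear in $a_2$ equals $\bar JZ^{1/2}a_2$. Bessel's inequality gives

$$
0\preceq\Psi_C(Z)\preceq\mathcal K(C+Z)-\mathcal K(C). \tag{B1}
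$$

Since $\mathcal K(X_*)=X_*$, the Gaussian Poincaré inequality gives

$$
X_*-\mathcal K(C)=\mathbb E\operatorname{Cov}(F\mid a_1,\xi)\preceq\Phi(X_*-C). \tag{B2}
$$

If $C\prec X_*$, equality in (B2) forces $F$ to be affine in $h$ for almost every $\xi$.

By (B1), $\mathcal K$ is monotone on $0\preceq C\preceq X_*$. Thus $\mathcal K^j(0)$ increases to the smallest positive semidefinite fixed point $C_*$.

### 3. Stability and global attraction

Set $C_\infty=X_*$ if $\chi<1$. Set $C_\infty=C_*$ if $\chi>1$ and $\Omega_*$ is irreducible. Let $U_*=(\Omega_*,\Omega_*,C_\infty)$, with $\Omega_*$ stable.

**Lemma B1.** *In both cases $U_*$ is stable. In the second case $C_*\prec X_*$.*

*Proof.* The Jacobian is block triangular. It has two copies of the Jacobian of (5), and the block $\Psi_{C_\infty}-\mathrm{id}$. This settles the case $\chi<1$.

Let $\chi>1$ and put $\bar C=X_*-\gamma Y$. Then $\mathcal K(\bar C)=X_*-\gamma\chi Y+O(\gamma^2)$. For small $\gamma>0$ we therefore have $\bar C\succ0$ and $\mathcal K(\bar C)\prec\bar C$. Monotonicity gives $C_*\preceq\bar C\prec X_*$.

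With $Z=\bar C-C_*$, (B1) gives $\Psi_{C_*}(Z)\prec Z$. Pairing this inequality with a positive semidefinite leading eigenvector of $\Psi_{C_*}$ shows that its spectral radius is less than one. ∎

The matrix $C(t)$ need not be symmetric, so monotonicity does not give global convergence. We use analytic continuation instead.

**Lemma B2.** *If $\mathcal G(0)\succ0$ and $\Omega(t),\Omega'(t)\to\Omega_*$, then $C(t)\to C_\infty$.*

*Proof.* Fix the two single-run orbits. By (A2), $X_t,X_t'\succ0$. For complex $C$ put $\hat C=X_t^{-1/2}CX_t'^{-1/2}$, and let $\mathcal B_t=\{C:\|\hat C\|_{\rm op}<1\}$. These convex domains are uniformly bounded.

Let $f_{a,j}(\xi)$ be the normalised degree-$j$ Hermite tensor of $F_a(X_t^{1/2}\,\cdot\,,\theta_t,\xi)$, and define $f'_{b,j}$ likewise for the second run. Mehler's formula reads

$$
\mathbb E[F_aF_b']=\sum_{j\ge0}\mathbb E_\xi\big\langle f_{a,j},\hat C^{\otimes j}f'_{b,j}\big\rangle .
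$$

The right side defines a holomorphic matrix function $\mathcal K_t$ on $\mathcal B_t$, continuous in $t$. By Cauchy–Schwarz, for complex vectors $v,w$,

$$
|v^\dagger\mathcal K_t(C)w|^2\le\big(v^\dagger\mathbb E[FF^T]v\big)\big(w^\dagger\mathbb E[F'F'^T]w\big).
$$

Thus (A2) remains valid for the Hermitian block matrix with off-diagonal blocks $C$ and $C^\dagger$. It follows that a solution of (6) started in $\mathcal B_{t_0}$ exists for all later times and stays in $\mathcal B_t$. The maps $C(t_0)\mapsto C(t)$ are holomorphic and uniformly bounded.

Write $C_\infty=X_*^{1/2}\hat C_\infty X_*^{1/2}$ with $\hat C_\infty$ a real contraction. Take $t_0$ large. By Lemma B1, every real $C(t_0)\in\mathcal B_{t_0}$ with $\hat C$ close to $\hat C_\infty$ is attracted to $C_\infty$. These points form a nonempty open set of real matrices.

Every subsequential limit of the holomorphic maps equals $C_\infty$ on this set, hence on all of $\mathcal B_{t_0}$. By Montel's theorem the maps converge to $C_\infty$. The given orbit lies in $\mathcal B_{t_0}$ at time $t_0$, by (A2). ∎

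When $X\succ0$, define

$$
B=C^TX^{-1},\qquad S=X'-C^TX^{-1}C,\qquad e=h'-Bh .
$$

Then $e\sim\mathcal N(0,S)$ is independent of $h$, and $\ker\mathcal G=\{(-B^Tv,v):v\in\ker S\}$.

**Lemma B3.** *Let $\Omega=\Omega'=\Omega_*$ be irreducible. If $S(0)\ne0$, then $\mathcal G(1)\succ0$.*

*Proof.* By (A2) and continuity, $\ker\mathcal G(1)$ lies in $\ker\mathcal G(0)$ and in the kernel of $\mathbb E[\mathbf F\mathbf F^T]$ at time $1$. For $v\in\ker S(1)$, the second inclusion gives

$$
v\cdot F(Bh+e)=B^Tv\cdot F(h)\quad\text{almost surely.}
$$

Differentiating in $e$ along the range of $S(1)$ yields $J(h')v\in\ker S(1)$. By irreducibility, $\ker S(1)$ is $\{0\}$ or $\mathbb R^N$. In the latter case $\dim\ker\mathcal G(0)\ge N$, which forces $S(0)=0$. ∎

## Appendix C: Proof of Theorem 3

Lemmas B1, B2 and A2 prove (b). They also show that $U_n$ settles at $(\Omega_*,\Omega_*,X_*)$ in case (a). If the initial distance tends to zero, Lemma B2 is not needed, because the limiting orbit has $\Omega'=\Omega$ and $C=X$.

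### 1. Exponential synchronisation

Let $\delta W=W'-W$, $\delta\theta=\theta'-\theta$ and $\delta h=\delta Wx$. Set

$$
R=\delta W\,W^T,\qquad \Sigma=\delta W\,\delta W^T,\qquad p=(\delta\theta,R),\qquad d^2=\operatorname{Tr}\Sigma+|\delta\theta|^2 .
$$

In every conditional $L^r$ norm, Taylor's theorem gives

$$
F_D'-F_D=J\,\delta h+\partial_\theta F\,\delta\theta+O(d^2+D^{-1/2}d).
$$

Gaussian integration by parts gives

$$
\mathbb E[\delta h\,f(h)]=R\,\mathbb E\nabla f,\qquad \mathbb E[\delta h\,\delta h^Tf(h)]=\Sigma\,\mathbb Ef+R\,\mathbb E[\nabla^2f]R^T .
$$

Inserting these in (4) and (A1), we obtain

$$
\begin{aligned}
D\,\mathbb E_n[p_{n+1}-p_n]&=\mathcal Ap+o(d),\\
D\,\mathbb E_n[\Sigma_{n+1}-\Sigma_n]&=\Phi(\Sigma)-\Sigma+O(|p|^2)+o(d^2).
\end{aligned}
$$

Here $\mathcal A$ is a fixed linear map, and $o(\cdot)$ refers to $U_n\to U_*$ and $D\to\infty$. The two increments have conditional $L^r$ norms $O(d/D)$ and $O(d^2/D)$.

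Under $\mathcal A$, the pair $(\delta\theta,R+R^T)$ evolves by the Jacobian of (5), since it is the first variation of $\Omega$. On the invariant subspace where this pair vanishes, $R$ is antisymmetric and

$$
\mathbb E[(J\delta h)_aF_b]=\sum_{i,j}R_{ij}\,\mathbb E[\partial_j(F_b\,\partial_iF_a)]=\Phi(R)_{ab}.
$$

There $\mathcal A=\Phi-\mathrm{id}$. All eigenvalues of $\mathcal A$ therefore have negative real part.

Choose $Q\succ0$ with $\mathcal A^TQ+Q\mathcal A=-I$. Let $Z=\sum_{j\ge0}\Phi^j(I)$, so that $\Phi(Z)-Z=-I$. The function

$$
V=\operatorname{Tr}(Z\Sigma)+M\,p^TQp
$$

is comparable to $d^2$. For a large constant $M$, for large $D$, and in a small neighbourhood of $U_*$, the variable $\zeta_{n+1}=D(V_{n+1}/V_n-1)$ has conditional mean at most $-c<0$. It also has bounded conditional moments.

Since $\log(V_{n+1}/V_n)\le\zeta_{n+1}/D$, Lemma A1 proves (a). If $V$ ever vanishes, the runs coincide from then on. ∎

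### 2. Growth of small perturbations

Let $s=\operatorname{Tr}(YS)$ and $|v|_Y^2=v^TYv$. We have $S_n=W_n'(I-\Pi_n)W_n'^T$, where $\Pi_n$ projects onto the row space of $W_n$. Hence $s_0\ge\lambda_{\min}(Y)\delta^2$. By Lemma A2 and (A2), w.o.p. both $U_n$ and $X_n^{-1}$ stay bounded until time $D^K$.

Apply the Sherman–Morrison formula to the two rank-one terms of (A1) in turn. This gives

$$
S_{n+1}=S_n-\frac{ee^T}{|x|^2-h^TX^{-1}h}+\frac{ff^T}{|x|^2+F_D^TX_-^{-1}F_D}, \tag{C1}
$$

where

$$
X_-=X-\frac{hh^T}{|x|^2},\qquad B_-=B-\frac{e\,h^TX^{-1}}{|x|^2-h^TX^{-1}h},\qquad f=F_D'-B_-F_D .
$$

The variable $\Lambda=1+|h|+|h'|+|\xi|+|e|/\sqrt s$ has bounded conditional moments. For any fixed $\iota>0$, w.o.p. $\Lambda\le D^\iota$ and $\big||x|^2/D-1\big|\le D^{-1/3}$ at every step. Take $\iota$ small. Both denominators in (C1) are then $D(1+O(D^{-1/3}))$, and for some fixed $r\geq 2$,

$$
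f=f_0+\tilde Je+O\big(\Lambda^r\sqrt s\,(\sqrt s+D^{-1/3})\big).
$$

Here $f_0=F_D(Bh,\theta',\xi)-BF_D(h,\theta,\xi)$ and $\tilde J=J(Bh,\theta',\xi)$.

For any fixed $M$ it follows that $s_{n+1}/s_n\ge1+\zeta/D$, with

$$
\zeta=\min\Big\{\frac{|f_0+\tilde Je|_Y^2}s,\,2M\Big\}-\frac{|e|_Y^2}s-c_M\Lambda^r(\sqrt s+D^{-1/3}).
$$

The variable defined by this formula has bounded conditional moments, and $|\zeta|\le D^{1/4}$ on the event above. Hence $s$ stays positive, and $\log(s_{n+1}/s_n)\ge(\zeta-D^{-1/2})/D$.

The vector $f_0$ may be much larger than $\sqrt s$, so we remove it by symmetry. The reflection $x\mapsto(2\Pi_n-I)x$ preserves the law of $x$, fixes $f_0$ and $\tilde J$, and reverses $e$. The parallelogram law then gives

$$
\mathbb E_n\min\Big\{\frac{|f_0+\tilde Je|_Y^2}s,2M\Big\}\ge\mathbb E_n\min\Big\{\frac{|\tilde Je|_Y^2}s,M\Big\}\ge\frac{\operatorname{Tr}\big(S\,\mathbb E_n[\tilde JY\tilde J]\big)}s-\frac cM .
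$$

The covariance of $Bh$ is $X'-S$. Thus $\mathbb E_n[\tilde JY\tilde J]\to\chi Y$ as $\Omega'\to\Omega_*$, $s\to0$ and $D\to\infty$. Also $\mathbb E_n|e|_Y^2=s$.

Given $\gamma_1>0$, choose first $M$ and then $\bar s>0$ so that

$$
\mathbb E_n\zeta\ge\chi-1-\gamma_1
$$

whenever $s\le\bar s$, $\Omega'$ is close to $\Omega_*$, and $D$ is large. At all other times $\mathbb E_n\zeta$ is bounded below. For any large fixed $T_0$, Lemma A1 now shows that w.o.p. $s\ge\bar s$ at some time

$$
t_1\in\Big[T_0,\ T_1+\frac{2\log(1/\delta)}{\chi-1-2\gamma_1}\Big],
$$

provided the right endpoint is at most $D^K$. Here $T_1$ does not depend on $\delta$.

By Lemmas B3 and B2, the compact set $\{(\Omega_*,\Omega_*,C):\mathcal G\succeq0,\ s\ge\bar s\}$ lies in the basin of $U_*$. So does a compact neighbourhood $\mathcal S$ of it. If $T_0$ is large enough, the state at time $t_1$ belongs to $\mathcal S$. Lemma A2, with $\gamma_1$ small, gives (8). ∎

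## Appendix D: Proof of Theorem 4

Use the squared norm $\operatorname{Tr}(\delta W^TY\delta W)+|\delta\theta|^2$, with $Y=1$ if $N=1$. This changes $\log\mathcal V_n$ by $O(D)$.

The derivative of one update is the sum of the map

$$
(\delta W,\delta\theta)\mapsto\big(\delta W+(J-I)\,\delta W\hat x\hat x^T,\ \delta\theta\big) \tag{D1}
$$

and a remainder of bounded rank, whose norm is w.o.p. $O(D^{-1/3})$.

Let $(\delta W_j,\delta\theta_j)$ be an orthonormal basis of the current subspace, and put

$$
v_j=Y^{1/2}\delta W_j\hat x,\qquad \Theta=\sum_jv_jv_j^T,\qquad A=Y^{-1/2}JYJY^{-1/2}.
$$

After (D1), the Gram matrix of the basis has entries $\delta_{ij}+v_i^T(A-I)v_j$. Its determinant is $\det[I+(A-I)\Theta]$, and its eigenvalues are at least $1-\|\Theta\|_{\rm op}$.

Each entry of $\Theta$ is a quadratic form in $\hat x$ whose matrix is a block of an orthogonal projection. Concentration of quadratic forms gives $\Theta=\bar\Theta+O(D^{-1/3})$ w.o.p., where $\bar\Theta=\mathbb E_n\Theta\succeq0$ and $\kappa-O(1/D)\le\operatorname{Tr}\bar\Theta\le\kappa$.

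The Gram matrix is therefore bounded below, and the remainder changes its log-determinant by $o(1)$. W.o.p., uniformly in $n$,

$$
\log\frac{\mathcal V_{n+1}}{\mathcal V_n}=\frac12\log\det\big[I+\bar\Theta^{1/2}(A-I)\bar\Theta^{1/2}\big]+o(1).
$$

The main term has bounded conditional moments. By Lemma A1 we may replace it by its conditional mean when summing over $n$.

For $N=1$ we have $\bar\Theta=\kappa+o(1)$, which gives the stated limit. In general $\mathbb E_nA\to\chi I$ as $\Omega_n\to\Omega_*$. Using $\log(1+\lambda)\ge\lambda-\lambda^2$ for $\lambda\ge-\frac12$, the conditional mean is at least $\frac12(\chi-1-o(1))\kappa-c\kappa^2$. The initial transient contributes $O(D)$, which is absorbed by taking $T$ large. ∎

## Appendix E: The solvable model

Each row of (1) is an instance of (4) with $N=1$, $\theta=m$ and limiting label $\sigma\nu$. W.o.p. the initial order parameters of all rows are within $D^{-1/4}$ of their limits. Our estimates hold along any sequence of rows and of such initial conditions, so a union bound makes them uniform in $a$. In the limiting flow, $m=0$ is invariant.

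### 1. Proof of Theorem 1

Let $g=\phi\phi'$. At $m=0$, Eq. (5) reads

$$
\dot X=\eta\,\mathbb E_X[b]\,\big(\eta-H(X)\big).
$$

The quantity $2/H(X)$ is the mean of

$$
\frac b{hg}=\frac{\phi\phi'}h+\frac{\sigma^2\phi'}{h\phi}
$$

under the probability density proportional to $hg(h)e^{-h^2/2X}$. This function is strictly decreasing in $|h|$. The $X$-derivative of its mean is its covariance with $h^2/(2X^2)$, which is negative. Hence $H'>0$.

As $X\to0$, $H$ tends to $2$ if $\sigma=0$ and to $0$ otherwise. The integrals $\int hg=1$, $\int g^2=4/15$ and $\int\phi'^2=4/3$ give $H(\infty)=\eta_\infty$.

Consequently $X(t)\to\infty$ for $\eta\ge\eta_\infty$, and $X(t)\to H^{-1}(\eta)$ for $H(0^+)<\eta<\eta_\infty$. In the latter case the Jacobian is triangular, with eigenvalues $-\eta\,\mathbb E[b]H'(X_*)$ and $-\eta\,\mathbb E[hg]/X_*$. Both are negative.

At this equilibrium $2\mathbb E[hg]=\eta\,\mathbb E[b]$. Gaussian integration by parts gives

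$$
X_*(\chi-1)=-2\eta\,\mathbb E[hg]+\eta^2X_*\,\mathbb E[g'^2+\sigma^2\phi''^2]=\eta^2\,\mathbb E_{X_*}\Xi .
$$

The function $\Xi$ is even, with $\Xi(0)=-\sigma^2$ and $\Xi(\infty)=\infty$. For $h>0$,

$$
\Xi'(h)=\int_0^h\big(g'(r)-g'(h)\big)^2dr+\sigma^2\Big(\int_0^h\phi''^2+h\phi''(h)^2-2\phi'(h)\phi''(h)\Big)>0 .
$$

Thus $\mathbb E_X\Xi$ increases strictly from $-\sigma^2$ to infinity, and $\chi-1$ has the sign of $\eta-\eta_c$.

If $\sigma=0$ and $\eta<2$, then $X(t)\to0$. The Jacobian has eigenvalues $-\eta$ and $(1-\eta)^2-1$, and $\chi=(1-\eta)^2<1$.

Theorem 3 now gives items 1 and 2. For $\sigma=0$ the function $F$ is odd, so $\mathcal K(0)=0$ and $C_*=0$. ∎

### 2. Proof of Theorem 2

The loss is no longer smooth. However, when $\mathcal G\succ0$, the vector $(z,mz+h,m'z+h')$ has a nondegenerate Gaussian density, so the vector field is smooth there. Lemmas A2 and B2 need only this, moment bounds, and $L^2$ continuity of $F$ in its parameters. They therefore apply to a stable equilibrium with $\mathcal G\succ0$.

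We have $\dot m=-\eta m/2$ and, at $m=0$, $\dot X=-\eta X+\eta^2(X+\sigma^2)/2$. This gives a stable equilibrium $X_*$ that attracts every initial variance.

Put $C=X_*\cos\vartheta$. The Gaussian orthant integrals show that $\dot C/X_*$ equals $\eta/2\pi$ times the right side of (3) minus its left side. As a function of $C/X_*\in[0,1]$, this is strictly convex and positive at $0$. It vanishes at $1$ with slope $+\infty$. It therefore has exactly one zero in $(0,1)$, where its derivative is negative. Lemmas B2 and A2 complete the proof. ∎

## Appendix F: Symmetric equilibria

### 1. Proof of Theorem 5

The symmetry gives $F(Oh)=OF(h)$. The pair $(Oh,h')$ has the same marginals as $(h,h')$ and has cross-covariance $OC$. Hence $\mathcal K(OC)=O\mathcal K(C)$. By induction $O\mathcal K^j(0)=\mathcal K^j(0)$, so $OC_*=C_*$.

If $OX_*\ne X_*$, then $\Delta=X_*-C_*\succeq0$ is nonzero. By (B2), $\Delta\preceq\Phi(\Delta)$, and so

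$$
|\Delta|^2\le\langle\Delta,\Phi(\Delta)\rangle\le\chi|\Delta|^2 .
$$

Thus $\chi\ge1$. If $\chi=1$, then $\Delta$ is a leading eigenvector of $\Phi$, and irreducibility gives $\Delta\succ0$. Equality then holds in (B2). So $F$ is affine in $h$, and $\ell$ has degree at most two. ∎

### 2. Proof of Theorem 6

**Expansion.** Let $g_a=(\hat y-y)\phi'(m_az+h_a)$. In the time $\tau=\eta t$, Eq. (5) becomes

$$
\dot m=-\mathbb E[zg],\qquad \dot X=-\mathbb E[gh^T+hg^T]+\eta\,\mathbb E[gg^T].
$$

Decompose $m=(\rho+\alpha)\mathbf 1+\mu$ and $h=\omega\mathbf 1+h_\perp$, with $\mu,h_\perp\in\mathbf 1^\perp$. Define

$$
q=\mathbb E\omega^2,\qquad \mathbf c=\mathbb E[\omega h_\perp],\qquad P=\mathbb E[h_\perp h_\perp^T],\qquad v=\operatorname{Tr}P/N .
$$

Write $\phi_j=\phi^{(j)}(\rho z)$, $w=\alpha z+\omega$, $d=\mu z+h_\perp$ and $s=|d|^2/N$. Let $\bar\psi$ be the mean of the numbers $\phi'(m_az+h_a)$, and let $\psi_\perp$ be their vector of deviations from it. Taylor expansion gives

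$$
\begin{aligned}
\hat y-y&=-\sigma\nu+\phi_1w+\tfrac12\phi_2(w^2+s)+O_3,\\
\bar\psi&=\phi_1+\phi_2w+O_2,\\
\psi_\perp&=\phi_2d+\phi_3wd+\tfrac12\phi_3(d\odot d-s\mathbf 1)+O_3,
\end{aligned}
$$

where $O_j$ has order $j$ in $(w,d)$ and $\odot$ is the entrywise product. Introduce the constants

$$
A_j=\mathbb E[z^j\phi_1^2],\quad b_j=\mathbb E[z^j\phi_1\phi_2],\quad B_j=\mathbb E[z^j\phi_2^2],\quad T_j=\mathbb E[z^j\phi_1\phi_3].
$$

Assign weight $1$ to $\mu$, weight $2$ to $\alpha,q,P,\eta$, and weight $3$ to $\mathbf c$. Wick's theorem yields

$$
\begin{aligned}
\dot\alpha&=-A_2\alpha-\tfrac12b_1(3q+v)+\cdots,\\
\dot q&=A_0(\eta\sigma^2-2q)+\cdots,\\
\dot{\mathbf c}&=-A_0\mathbf c+b_1(\eta\sigma^2-q-P/N)\mu+\cdots,\\
\dot\mu&=-b_1\mathbf c-\big[b_3\alpha+T_2q+\tfrac12B_2(q+v)+B_2P/N\big]\mu+\cdots,\\
\dot P&=\big[\eta\sigma^2B_0-2b_1\alpha-2T_0q-B_0(q+v)-2B_0P/N\big]P+\cdots.
\end{aligned} \tag{F1}
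$$

Each omitted term either has higher weight than those displayed in its line, or is at least quadratic in $(\mu,\mathbf c)$. Terms of the second kind affect neither an equilibrium with $\mu=\mathbf c=0$ nor its Jacobian.

**Reduced system.** Let $N\ge2$. Setting the displayed parts of the first three lines to zero and substituting gives

$$
\dot P=\big[Lq-(B_0-b_1^2/A_2)v-2B_0P/N\big]P,\qquad L=B_0-2T_0+3b_1^2/A_2,
$$

with $q=\eta\sigma^2/2$. Cauchy–Schwarz gives $b_1^2\le A_2B_0$. If $L>0$, there is therefore an equilibrium $P=\beta I$ on $\mathbf 1^\perp$, where

$$
\beta=\frac{Lq}{(1-1/N)(B_0-b_1^2/A_2)+2B_0/N}>0. \tag{F2}
$$

The linearisation in $P$ is

$$
\delta P\mapsto-\frac\beta N\big[(B_0-b_1^2/A_2)\operatorname{Tr}(\delta P)\,I+2B_0\,\delta P\big],
$$

which is negative definite. The linearisation in $\mu$ is $\dot\mu=-\Gamma\mu$, with

$$
\Gamma=\frac{b_1^2}{A_0}\Big(q-\frac\beta N\Big)-\frac{b_1b_3}{2A_2}(3q+v)+T_2q+\frac{B_2}2(q+v)+\frac{B_2\beta}N .
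$$

For the error function, put $\varsigma=(1+2\rho^2)^{-1}$ and $k=\rho^2\varsigma$. In units of $A_0$,

$$
\begin{gathered}
A_2=\varsigma,\qquad b_1=-\rho\varsigma,\qquad b_3=-3\rho\varsigma^2,\\
B_0=k,\qquad B_2=3k\varsigma,\qquad T_0=k-1,\qquad T_2=(3k-1)\varsigma .
\end{gathered}
$$

Hence

$$
L=2A_0(1+k)>0,\qquad \beta=Nq\,\frac{1+k}k,\qquad \Gamma=A_0q\varsigma(1+3k)>0 .
$$

For $\tanh$, up to relative errors $O(\rho^2)$,

$$
A_0=A_2=1,\quad b_1=-2\rho,\quad b_3=-6\rho,\quad B_0=4\rho^2,\quad B_2=12\rho^2,\quad T_0=T_2=-2 .
$$

As $\rho\to0$ at fixed $N$, we get $L\to4$, $\rho^2\beta/(Nq)\to\frac12$ and $\Gamma/q\to2$. So $L,\Gamma>0$ in both cases.

**Convergence from the initial condition.** The orbit stays in the permutation-symmetric subspace $\mu=\mathbf c=0$, $P=\beta I$, and starts with $\beta=\sigma_W^2>0$. The face $\beta=0$ is invariant, so $\dot\beta=\beta G$ with $G$ smooth. Extend $G$ and $(\dot\alpha,\dot q)$ smoothly to a neighbourhood of the origin in $(\alpha,q,\beta,\eta)$.

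By (F1) and the implicit function theorem, $\dot\alpha=\dot q=0$ on a graph $(\alpha,q)=\Upsilon(\beta,\eta)$. On this graph $G$ equals

$$
G_0(\beta,\eta)=c_1\eta-c_2\beta+O(\eta^2+\beta^2),\qquad c_1,c_2>0 .
$$

Near the origin $G_0$ is strictly decreasing in $\beta$. Its zero $\beta_*$ agrees with (F2) up to $O(\eta^2)$, which gives (10).

Let $r=(\alpha,q)-\Upsilon(\beta,\eta)$. In a norm adapted to the stable linear part of the $(\alpha,q)$ equations,

$$
\frac{d|r|}{d\tau}\le-c|r|+M|\dot\beta|,\qquad \dot\beta=\beta\big(G_0+O(|r|)\big).
$$

In a small neighbourhood of the origin, independent of $\eta$, it follows that

$$
\frac d{d\tau}\big(|r|+2M|\beta-\beta_*|\big)\le-\frac c2|r|-M\beta|G_0| .
$$

For small $\eta$, orbits that enter a smaller fixed neighbourhood therefore remain in the larger one. Along them $r\to0$, and $\beta$ tends to $0$ or $\beta_*$. The limit $0$ is impossible when $\beta>0$, since then $\dot\beta/\beta\to G_0(0,\eta)>0$.

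It remains to enter this neighbourhood. At $\eta=\sigma_W=0$ we have $X=0$, and the common value of the $m_a$ obeys

$$
\dot m=-\mathbb E\big[z\big(\phi(mz)-\phi(\rho z)\big)\phi'(mz)\big].
$$

The right side has the sign of $\rho-m$, so $m\to\rho$. By continuous dependence, the orbit enters the neighbourhood for all sufficiently small $\eta$ and $\sigma_W$. At the limit, $\alpha$, $q$ and $\beta$ are $O(\eta)$, so the excess loss is $O(\eta)$.

**Stability in the full space.** Divide each variable of weight $j$ by $\eta^{j/2}$. Let $\mathsf x$ denote the rescaled $(\alpha,q,\mathbf c)$ and $\mathsf y$ the rescaled $(\mu,P)$. Because the vector field is smooth, (F1) takes the form

$$
\dot{\mathsf x}=f_1(\mathsf x,\mathsf y)+O(\sqrt\eta),\qquad \dot{\mathsf y}=\eta\,\big[f_2(\mathsf x,\mathsf y)+O(\sqrt\eta)\big],
$$

with remainders bounded in $C^1$ near the rescaled equilibrium.

As $\eta\to0$, the eigenvalues of the Jacobian split into two groups. One group tends to the eigenvalues of $\partial_{\mathsf x}f_1$, which are $-A_2$, $-2A_0$ and $-A_0$. The other group, divided by $\eta$, tends to the eigenvalues of the Schur complement

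$$
\partial_{\mathsf y}f_2-\partial_{\mathsf x}f_2\,(\partial_{\mathsf x}f_1)^{-1}\partial_{\mathsf y}f_1 .
$$

This is the Jacobian of the reduced system divided by $\eta$, whose eigenvalues we have shown to be negative. The equilibrium is therefore stable for small $\eta$.

**Chaos.** Since $q>0$ and $\beta_*>0$, we have $X_*\succ0$. Let $\boldsymbol\phi'$ and $\boldsymbol\phi''$ be the vectors of derivatives at the $N$ preactivations. Then

$$
\nabla_h^2\ell=\frac1N\boldsymbol\phi'\boldsymbol\phi'^T+(\hat y-y)\operatorname{diag}(\boldsymbol\phi'').
$$

The label noise is independent and nondegenerate, so an almost surely invariant subspace is invariant under both $\boldsymbol\phi'\boldsymbol\phi'^T$ and $\operatorname{diag}(\boldsymbol\phi'')$. The diagonal entries are almost surely distinct, so it is a coordinate subspace. All entries of $\boldsymbol\phi'\boldsymbol\phi'^T$ are positive, so it is $\{0\}$ or $\mathbb R^N$.

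The loss is bounded and nonconstant in $h$, hence not a polynomial. Theorem 5, applied to the permutation matrices, gives $\chi>1$ and $C_*=0$ on $\mathbf 1^\perp$.

**One neuron.** For $N=1$ only $(\alpha,q)$ remain. The same argument gives convergence to a stable equilibrium with $\alpha,q=O(\eta)$. There

$$
\chi=\mathbb E(1-\eta\,\partial_h^2\ell)^2=1-2\eta A_0+o(\eta)<1 .\qquad∎
$$
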